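# List Privacy Under Function Recoverability for an Unknown List Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user answers a query about a $k$-valued function of its data, and the answer must be correct with probability at least $\rho$. List privacy is the probability that the data escapes the querier's best list of a given size. The querier, however, is free to choose that size. We ask what fraction of maximum list privacy a single query response can retain for all list sizes at once, and determine the worst-case fraction exactly for every $k$. It equals $1, 2/3, 2/3, 12/19, 5/8,\ldots$ for $k=2,3,4,5,6,\ldots$, is given in general by Fibonacci numbers, and tends to $(35+\sqrt5)/61\approx0.6104$. For add-noise query responses, the corresponding fraction is only $1/(k-1)$.

## I. Introduction

A user holds a finite-valued random variable (rv) whose probability mass function (pmf) is known. A querier asks for the value of a function of this rv, and the user returns a randomized answer that must be right with a stipulated probability. The querier then draws up a list of candidates for the data. Nageswaran and Narayan [1] introduced the problem of choosing the answer so that a list of a given size misses the data as often as possible.

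The list size is seldom the user's to prescribe. For example, suppose that a service is told the strength category of a password. Whoever later obtains this report may try ten passwords or ten million. The report is made once and has to withstand both attacks. This prompts our question: *how much list privacy does the user forfeit by not knowing the list size?*

Our contributions are as follows. We show that a query response that is optimal for all list sizes can fail to exist whenever the function has $k\ge3$ values and the recoverability level lies strictly between $1/k$ and $1$. Nevertheless, we construct a response that retains a fraction $c_k>0.61$ of maximum list privacy for every list size, whatever the pmf, the function and the recoverability level. A converse shows that the explicit constant $c_k$ cannot be improved for any $k$. Lastly, we show that add-noise responses retain only a fraction $1/(k-1)$ in the worst case.

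The closest earlier works are [1] and [2]. Optimal responses are found in [2] for lists of size one, and in [1] for binary-valued functions and any given list size; both are of the add-noise type. The case $k=2$ of our question can be settled from [1], as noted below. For $k\ge3$, we know of no earlier simultaneous guarantee.

Under a different constraint, namely a cap on the number of inputs that can produce each output, Khouzani and Malacaria [3] find a channel that is exactly optimal for a large family of leakage measures, including all list error probabilities. In resource allocation, Goel and Meyerson [4] approximate all partial sums of a sorted vector simultaneously, with a logarithmic loss for general convex feasible sets; exact simultaneous optimality is studied in [5]. Universality with respect to the receiver's *utility*, at a fixed privacy level, is treated in [6], and worst-case ratios for it are computed in [7]. Here utility is fixed and the attack is unknown. Our proofs borrow two standard devices: a threshold formula for sums of order statistics (see [8]), and the earliest-deadline rule of scheduling theory (see [9]).

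Section II sets out the model. Section III states and proves the results, and Section IV lists what remains open.

## II. Preliminaries

We adopt the model of [1]. The data $X$ takes values in a finite set $\mathcal X$ of size $r$ and has pmf $P_X>0$. The function $f$ maps $\mathcal X$ onto $\mathcal Z=\{0,\ldots,k-1\}$, $k\ge2$. We write $\bar\rho=1-\rho$ and $t^+=\max\{t,0\}$.

**Definition 1** ([1], [2]). For $0\le\rho\le1$, a *$\rho$-recoverable query response* ($\rho$-QR) is a stochastic matrix $W:\mathcal X\to\mathcal Z$ with
$$W(f(x)|x)\ge\rho,\qquad x\in\mathcal X.$$
It is an *add-noise* $\rho$-QR if $W(i|x)=V(i|f(x))$ for some stochastic matrix $V:\mathcal Z\to\mathcal Z$.

**Definition 2** ([1]). For a stochastic matrix $W$, let $J_W(x,i)=P_X(x)W(i|x)$. The *list privacy* of $W$ for list size $l$, $1\le l\le r$, is
$$\pi^{(l)}(W)=1-\sum_{i\in\mathcal Z}\ \max_{L\subseteq\mathcal X:\,|L|=l}\ \sum_{x\in L}J_W(x,i).$$
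Its maximum over all $\rho$-QRs is *list $\rho$-privacy* $\pi^{(l)}(\rho)$. Both vanish for $l=r$.

**Definition 3.** A $\rho$-QR $W$ is *$c$-universal* if
$$\pi^{(l)}(W)\ge c\,\pi^{(l)}(\rho)\qquad\text{for all }1\le l<r.$$
Let $\kappa_k(\rho)$ be the supremum of those $c\in[0,1]$ for which a $c$-universal $\rho$-QR exists for every $\mathcal X$, $P_X$ and $k$-valued $f$. Define $\kappa_k^{\rm an}(\rho)$ likewise with add-noise $\rho$-QRs. In both cases $W$ may depend on $P_X$ and $f$.

For $\tau\in\mathbb R_+^{\mathcal Z}$, put
$$|\tau|=\sum_i\tau_i,\qquad \sigma_j(\tau)=|\tau|-\tau_j.$$
Inequalities, maxima $\vee$ and minima $\wedge$ of vectors are coordinatewise. The $j$th unit vector is $e_j$, and $\mathbf 1$ is the all-ones vector.

Let $\theta_i^m(W)$ be the $m$th smallest entry, counted with multiplicity, in column $i$ of $J_W$. The vector $\theta^m(W)$ is nondecreasing in $m$. A best list of size $r-m$ omits the $m$ smallest entries of each column, so
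$$\pi^{(r-m)}(W)=\sum_{n=1}^m|\theta^n(W)|\le m\,|\theta^m(W)|,\qquad 1\le m<r.\tag{1}$$

*Remark*: Let $W_0(i|x)\equiv1/k$. Since the querier can ignore the response, $\pi^{(l)}(W)\le\pi^{(l)}(W_0)$ for all $W$ and $l$. Hence $\kappa_k(\rho)=\kappa_k^{\rm an}(\rho)=1$ for $\rho\le1/k$. The same holds for $\rho=1$, where there is only one $\rho$-QR.

## III. Universal List $\rho$-Privacy

By (1), a user who faces a list of size $r-m$ seeks to lift the $m$ smallest entries of the columns of $J_W$ to suitable levels. Different values of $m$ favor different columns. But the levels $\theta^m(W)$ of a single response can only rise with $m$, so mass committed to a column for one list size cannot be withdrawn for another. Our first result gives the exact worst-case cost of this restriction.

Let $q_0=0$, $q_1=1$, $q_{n+2}=q_{n+1}+q_n$ be the Fibonacci numbers. Set $c_2=1$ and, for $k\ge3$,
$$\mu_k=3q_{k-2}+q_{k-3}-1,\qquad \nu_k=5q_{k-2}+\tfrac32q_{k-3}-2,\qquad c_k=\frac{\mu_k}{\nu_k}.$$

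**Theorem 1.**

(i) *For every $P_X$, every $k$-valued $f$ and $0\le\rho\le1$, there is a $c_k$-universal $\rho$-QR $W^*$. In fact,*
$$\pi^{(l)}(W^*)-\pi^{(l+1)}(W^*)\ge c_k\left[\pi^{(l)}(\rho)-\pi^{(l+1)}(\rho)\right],\qquad1\le l<r.\tag{2}$$

(ii) *For $k\ge3$ and $2/3\le\rho<1$,*
$$c_k\le\kappa_k(\rho)\le c_k+\frac{\bar\rho}{\nu_k}.\tag{3}$$
*Consequently,*
$$\inf_{0\le\rho\le1}\kappa_k(\rho)=c_k,\qquad k\ge2,$$
*and for every fixed $2/3\le\rho<1$,*
$$\inf_k\kappa_k(\rho)=\lim_{k\to\infty}\kappa_k(\rho)=\frac{35+\sqrt5}{61}.$$

(iii) *$\kappa_k(\rho)=1$ if and only if $k=2$, or $\rho\le1/k$, or $\rho=1$.*

*Remarks*:

(i) The first values of $c_k$ are shown below. The gap in (3) is exponentially small in $k$.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $c_k$ | 1 | 2/3 | 2/3 | 12/19 | 5/8 | 34/55 | 8/13 |

(ii) Suppose that the querier guesses sequentially, in order of decreasing posterior probability, and finds $X$ at guess number $G$. Then $P(G>l)=\pi^{(l)}(W)$, so that
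$$E\psi(G)=\psi(1)+\sum_{l=1}^{r-1}[\psi(l+1)-\psi(l)]\,\pi^{(l)}(W).$$
Thus $W^*$ attains a fraction $c_k$ of the largest possible $E\psi(G)$ for all nonnegative nondecreasing $\psi$ at once. This covers guesswork [10] and all its positive moments [11].

(iii) The value $c_2=1$ is implicit in [1, Theorem 2]. The optimal response given there is a binary symmetric channel applied to $f(X)$, with a parameter that depends on $l$. The binary symmetric channel that is correct with probability $\max\{\rho,1/2\}$ is a degraded version of each of these, and so is optimal for every $l$.

Add-noise responses are optimal in both cases solved in [1] and [2]. Our second result shows that they are far from optimal when the list size is unknown.

**Theorem 2.** *For $k\ge3$ and $0\le\rho<1$,*
$$\max\left\{\frac1{k-1},\ \bar\rho\right\}\le\kappa_k^{\rm an}(\rho)\le\frac1{k-1}+\bar\rho.$$
*In particular, $\inf_\rho\kappa_k^{\rm an}(\rho)=1/(k-1)<c_k$.*

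*Remark*: For $\rho>1/k$, the lower bound is achieved by randomized response $W_{\rm rr}$, which gives probability $\rho$ to $f(x)$ and $\bar\rho/(k-1)$ to each other value. So tuning an add-noise response to $P_X$ gains nothing in the worst case. A guarantee that is uniform in $k$ and $\rho$ requires noise that depends on $X$ beyond $f(X)$.

*Example*: The conflict between list sizes already occurs for the five-point source at the end of [1, Section III]. There $P_X$ is uniform and the inverse images under $f$ have sizes $2,2,1$. Let $1/2\le\rho<1$. It is shown in [1] that $\pi^{(2)}(\rho)=\bar\rho$.

For $l=4$ we have $\pi^{(4)}(W)=|\theta^1(W)|$. Every row of $J_W$ dominates $\theta^1(W)$, so $\sigma_j(\theta^1(W))\le\bar\rho/5$ for $j=0,1,2$. Adding these inequalities gives $\pi^{(4)}(W)\le3\bar\rho/10$. Equality holds if and only if $\theta^1(W)=(\bar\rho/10)\mathbf 1$, that is, $W=W_{\rm rr}$. But $\pi^{(2)}(W_{\rm rr})=9\bar\rho/10$. Hence no $\rho$-QR is optimal for both $l=2$ and $l=4$. ∎

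The proofs rest on two lemmas, established in Appendices A and B. The first concerns the best levels for each list size separately.

Let $y^x=\rho P_X(x)e_{f(x)}$. A matrix $J$ equals $J_W$ for some $\rho$-QR $W$ exactly when each row satisfies $J(x,\cdot)\ge y^x$ and $|J(x,\cdot)|=P_X(x)$. For $\tau\in\mathbb R_+^{\mathcal Z}$, define
$$h_x(\tau)=|\tau\vee y^x|=\max\left\{|\tau|,\ \sigma_{f(x)}(\tau)+\rho P_X(x)\right\},\tag{4}$$
which is the mass that row $x$ would need in order to reach the levels $\tau$. Set
$$C(\tau)=\sum_{x\in\mathcal X}\big(h_x(\tau)-P_X(x)\big)^+,\qquad U_m(\tau)=m|\tau|-C(\tau).$$
Each summand of $C(\tau)$ is at most $|\tau|$.

**Lemma 3** (Properties of optimal levels).

(i) *For $0\le m<r$, we have $\pi^{(r-m)}(\rho)=\max_{\tau\ge0}U_m(\tau)$. There is a unique maximizer $a^m$ of least Euclidean norm, and $a^0=0$.*

(ii) *Let $s_m=|a^m|$. Then $s_m$ and each $\sigma_j(a^m)$, $j\in\mathcal Z$, are nondecreasing in $m$, and*
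$$\pi^{(r-m)}(\rho)-\pi^{(r-m+1)}(\rho)\le s_m,\qquad1\le m<r.$$

(iii) *For $1\le m<r$ and $i\in\mathcal Z$, at most $m-1$ elements $x$ satisfy both $h_x(a^m)>P_X(x)$ and $a_i^m>y_i^x$.*

The second lemma identifies $c_k$. It is used in both the achievability proof and the converse.

**Lemma 4** (An extremal inequality).

(i) *Let $1\le n\le k$. If nonnegative numbers $\beta_1,\ldots,\beta_n$ and $t_2,\ldots,t_n$ satisfy*
$$\sum_{j=1}^p(t_p-\beta_j)^+\le t_p,\qquad2\le p\le n,\tag{5}$$
*then $c_k\sum_{p=2}^nt_p\le\sum_{j=1}^n\beta_j$.*

(ii) *For $n=k\ge3$, there is a solution of (5) with $\sum_j\beta_j=\mu_k$ and $\sum_pt_p=\nu_k$, in which*
$$\beta_1\ge\cdots\ge\beta_{k-1}\ge1,\qquad\beta_k=0,\qquad t_k=1,\qquad 0<t_p\le3\beta_p\quad(2\le p<k).$$

(iii) *The numbers $c_k$ exceed $(35+\sqrt5)/61$ and converge to it. For $k\ge3$, $c_k\le2/3$.*

*Proof of Theorem 1*:

(i) Write $c=c_k$. Summing (2) over the list sizes from $l$ to $r-1$ gives $c$-universality, so it suffices to prove (2). We do so in four steps.

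1. From the levels $a^m$, which need not be monotone, we construct monotone levels $b^m$ with $|b^m|=cs_m$.
2. Using Lemma 4(i), we show that $h_x(b^m)\le h_x(a^m)$ for every $x$.
3. We build $W^*$ from the levels $b^m$.
4. Using Lemma 3(iii), we show that $\theta^m(W^*)\ge b^m$.

*Step 1*: Define the requirement vectors
$$R^v=\bigvee_{m=0}^v\big(a^m-(1-c)s_m\mathbf 1\big),\qquad0\le v<r,$$
and let all coordinates of $R^r$ be $+\infty$. Then $0=R^0\le R^1\le\cdots\le R^r$.

Set $b^0=0$. For $1\le m<r$, given $b^{m-1}$ with $|b^{m-1}|=cs_{m-1}$, let
$$z^{m,v}=b^{m-1}\vee(a^m\wedge R^v),\qquad0\le v\le r.$$
The polygonal path through $z^{m,0},\ldots,z^{m,r}$ is nondecreasing and runs from $b^{m-1}$ to $b^{m-1}\vee a^m$. Along it, the coordinate sum goes from $cs_{m-1}\le cs_m$ to at least $s_m\ge cs_m$. Let $b^m$ be the point on the path with coordinate sum $cs_m$. In words, the new mass goes to the earliest unmet requirements, and no column is raised above its level in $a^m$.

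We have
$$b^{m-1}\le b^m\le b^{m-1}\vee a^m,\qquad|b^m|=cs_m.\tag{6}$$
Moreover, for each $v$, either $b^m\le z^{m,v}$ or $b^m\ge z^{m,v}$.

*Step 2*: We claim that every requirement is met on time:
$$b^v\ge R^v,\qquad0\le v<r.\tag{7}$$
Suppose not, and let $v\ge1$ be the first index at which (7) fails. Let $u$ be the largest $m\in\{1,\ldots,v\}$ with $b^m\not\le z^{m,v}$, and let $u=0$ if there is none. Then
$$b^u\ge a^u\wedge R^v,\qquad b^v\le b^u\vee R^v.\tag{8}$$
The first inequality is trivial for $u=0$, and otherwise follows from $b^u\ge z^{u,v}$. The second follows by iterating $b^m\le z^{m,v}\le b^{m-1}\vee R^v$ for $u<m\le v$.

Let $S=\{j:b_j^u<R_j^v\}$. Since (7) fails at $v$, the set $S$ is nonempty, and the second inequality in (8) is strict in some coordinate. Summing it over coordinates,
$$cs_v<cs_u+\sum_{j\in S}(R_j^v-b_j^u).\tag{9}$$

If $u\ge1$, then $|S|\le k-1$. Indeed, some $j$ has $b_j^u>z_j^{u,v}\ge b_j^{u-1}$, so $b_j^u\le a_j^u$ by (6). As $b_j^u>\min\{a_j^u,R_j^v\}$, this forces $b_j^u>R_j^v$, and $j\notin S$.

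Fix $j\in S$. By (8), $b_j^u\ge a_j^u$. Choose $m(j)\le v$ such that
$$R_j^v=a_j^{m(j)}-(1-c)s_{m(j)}=cs_{m(j)}-\sigma_j(a^{m(j)}).$$
If $m(j)=u$, then $R_j^v\le a_j^u\le b_j^u$. If $m(j)<u$, the minimality of $v$ gives $R_j^v\le b_j^{m(j)}\le b_j^u$. Both contradict $j\in S$, so $m(j)>u$.

Put $\beta(j)=\sigma_j(a^{m(j)})+b_j^u$, so that
$$R_j^v-b_j^u=cs_{m(j)}-\beta(j).\tag{10}$$
The monotonicity of $\sigma_j(a^m)$ in Lemma 3(ii) yields
$$(s_m-\beta(j))^+\le s_m-\sigma_j(a^m)=a_j^m,\qquad m\le m(j),\tag{11}$$
and
$$\beta(j)\ge\sigma_j(a^u)+a_j^u=s_u.\tag{12}$$

List the pairs $(s_{m(j)},\beta(j))$, $j\in S$, in order of nonincreasing $m(j)$. If $u\ge1$, append the pair $(s_u,0)$. Call the resulting pairs $(t_1,\beta_1),\ldots,(t_n,\beta_n)$, where $1\le n\le k$.

These numbers satisfy (5). For a position $p$ that comes from $j\in S$, apply (11) with $m=m(j)$ to each of the first $p$ pairs; the left side of (5) is then at most $|a^{m(j)}|=t_p$. For the appended pair, all terms but the last vanish by (12), and the last equals $t_n$.

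By (9), (10), $s_0=0$ and Lemma 4(i),
$$cs_v<\sum_{p=1}^n(ct_p-\beta_p)\le ct_1\le cs_v.$$
This contradiction proves (7).

From (7) we get $\sigma_j(b^m)=cs_m-b_j^m\le s_m-a_j^m=\sigma_j(a^m)$ for all $j$. Also $|b^m|\le|a^m|$. Hence, by (4),
$$h_x(b^m)\le h_x(a^m),\qquad x\in\mathcal X,\ \ 0\le m<r.\tag{13}$$

*Step 3*: Extend the $b^m$ to a continuous nondecreasing path $b(w)$, $w\ge0$. Specifically, set $b(m)=b^m$, interpolate linearly, and put $b(w)=b^{r-1}+(w-r+1)\mathbf 1$ for $w\ge r-1$.

For each $x$, the function $w\mapsto h_x(b(w))$ is continuous, nondecreasing and unbounded, and it starts at $\rho P_X(x)$. Let $w_x$ be the largest $w$ at which it equals $P_X(x)$. Define
$$W^*(i|x)=\frac{\max\{b_i(w_x),\,y_i^x\}}{P_X(x)}.\tag{14}$$
The rows sum to one by (4), and $W^*(f(x)|x)\ge\rho$. Thus $W^*$ is a $\rho$-QR.

*Step 4*: Fix $1\le m<r$ and $i\in\mathcal Z$. We show that $\theta_i^m(W^*)\ge b_i^m$, and may assume that $b_i^m>0$. Let $n\le m$ be the first index with $b_i^n=b_i^m$. Then $n\ge1$ and $b_i^n>b_i^{n-1}$, so $b_i^n\le a_i^n$ by (6).

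Suppose that $J_{W^*}(x,i)<b_i^n$. By (14), $y_i^x<a_i^n$ and $w_x<n$. The latter inequality and (13) give
$$P_X(x)<h_x(b^n)\le h_x(a^n).$$
By Lemma 3(iii), there are at most $n-1\le m-1$ such $x$. Therefore $\theta_i^m(W^*)\ge b_i^m$.

Finally, by (1), (6) and Lemma 3(ii),
$$\pi^{(r-m)}(W^*)-\pi^{(r-m+1)}(W^*)=|\theta^m(W^*)|\ge cs_m\ge c\left[\pi^{(r-m)}(\rho)-\pi^{(r-m+1)}(\rho)\right],$$
which is (2).

(ii) We first prove a general converse. Let $\rho<1$. Suppose that $\beta_1\ge\cdots\ge\beta_k>0$ and $t_2,\ldots,t_k>0$ satisfy (5) with $n=k$, and that $\bar\rho t_p\le\beta_p$ for $2\le p\le k$. We claim that
$$\kappa_k(\rho)\le\frac{\beta_1+\cdots+\beta_k}{t_2+\cdots+t_k}.\tag{15}$$

Relabel $\mathcal Z$ as $\{1,\ldots,k\}$ and take an integer $M>k$. Let $f^{-1}(j)$ consist of $M^{2(k-j)+2}$ elements, each of probability $\lambda\beta_j/\bar\rho$, where $\lambda$ normalizes $P_X$. We consider the list sizes $r-m_p$, where
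$$m_p=M^{2(k-p)+1},\qquad2\le p\le k.$$

Fix $p$. By (5), there is $\tau\ge0$ with $|\tau|=\lambda t_p$ and $\tau_j\ge\lambda(t_p-\beta_j)^+$ for $j\le p$. If $f(x)=j\le p$, then $|\tau|\le P_X(x)$ and $\sigma_j(\tau)\le\lambda\beta_j=\bar\rho P_X(x)$, so $x$ contributes nothing to $C(\tau)$. There are at most $km_p/M$ other elements. Hence, by Lemma 3(i),
$$\pi^{(r-m_p)}(\rho)\ge(1-k/M)\,m_p\lambda t_p.$$
If $W$ is $c$-universal and $\vartheta^p=\theta^{m_p}(W)$, it follows from (1) that
$$|\vartheta^p|\ge c\,(1-k/M)\,\lambda t_p.\tag{16}$$

On the other hand, fewer than $km_p$ rows of $J_W$ fail to dominate $\vartheta^p$, while $|f^{-1}(j)|\ge Mm_p$ for $j\le p$. So some $x\in f^{-1}(j)$ has $J_W(x,\cdot)\ge\vartheta^p$. Recoverability at this $x$ gives
$$\sigma_j(\vartheta^p)\le\lambda\beta_j,\qquad j\le p.$$
Since $\vartheta^p\le\vartheta^2$, we obtain
$$\sum_{p=2}^k|\vartheta^p|=\sum_{p=2}^k\sigma_p(\vartheta^p)+\sum_{p=2}^k\vartheta_p^p\le\lambda\sum_{p=2}^k\beta_p+\sigma_1(\vartheta^2)\le\lambda\sum_{j=1}^k\beta_j.$$
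Combining this with (16) and letting $M\to\infty$ proves (15).

Now let $k\ge3$ and $2/3\le\rho<1$. Take the numbers in Lemma 4(ii) and raise $\beta_k$ from $0$ to $\bar\rho$. This preserves (5) and the ordering of the $\beta_j$, and $\bar\rho t_p\le\beta_p$ holds for all $p$. Thus (15) gives $\kappa_k(\rho)\le(\mu_k+\bar\rho)/\nu_k$, which with part (i) is (3). The remaining assertions follow by letting $\rho\uparrow1$, respectively $k\to\infty$, and using part (i) and Lemma 4(iii).

(iii) Sufficiency follows from $c_2=1$ and the remark in Section II. For necessity, let $k\ge3$ and $1/k<\rho<1$. The numbers
$$\beta_j=1,\qquad t_p=\min\left\{\frac p{p-1},\ \frac1{\bar\rho}\right\}$$
satisfy the hypotheses of (15). Each $t_p$ is at least $k/(k-1)$, and $t_2$ is strictly larger. Hence $\sum_pt_p>k$ and $\kappa_k(\rho)<1$. The pmf used here is uniform. ∎

*Proof of Theorem 2*:

For the lower bound we may assume that $\rho>1/k$. By (1), if $W\ge cW'$ entrywise, then $\pi^{(l)}(W)\ge c\,\pi^{(l)}(W')$ for all $l$. Since $W_{\rm rr}\ge\bar\rho W_0$, the remark in Section II shows that $W_{\rm rr}$ is $\bar\rho$-universal.

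If $\rho<1/(k-1)$, then $\bar\rho\ge1/(k-1)$ and the lower bound is proved. If $\rho\ge1/(k-1)$, then $W_{\rm rr}\ge W/(k-1)$ entrywise for every $\rho$-QR $W$. So $W_{\rm rr}$ is also $1/(k-1)$-universal.

For the upper bound, take an integer $M>2k$ and let $p_j=\lambda\bar\rho^{\,1-j}$, where $\lambda$ normalizes the following pmf. The set $\mathcal X$ consists of groups $j=1,\ldots,k-1$, and group $j$ contains

- $M^{2j}$ elements with function value $j$ and probability $p_j$;
- $M^{2j}$ elements with function value $0$ and probability $p_j/\bar\rho$.

Let $W$ be an add-noise $\rho$-QR with matrix $V$. Choose $j\ge1$ with $V(j|0)\le\bar\rho/(k-1)$, and put $m=M^{2j-1}$. Each half of group $j$ has more than $m$ elements, so
$$\theta_j^m(W)\le\frac{p_j}{\bar\rho}V(j|0)\le\frac{p_j}{k-1},\qquad\theta_i^m(W)\le p_jV(i|j),\quad i\ne j.$$
By (1),
$$\pi^{(r-m)}(W)\le mp_j\left(\frac1{k-1}+\bar\rho\right).$$

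Now take $\tau=p_je_j$. If $f(x)=j$, then $h_x(\tau)=P_X(x)$. Any other $x$ in a group of index at least $j$ has $P_X(x)\ge p_j/\bar\rho$, so that $h_x(\tau)=p_j+\rho P_X(x)\le P_X(x)$. The earlier groups contain at most $2km/M$ elements. By Lemma 3(i),
$$\pi^{(r-m)}(\rho)\ge(1-2k/M)\,mp_j.$$
Taking the ratio of the last two bounds and letting $M\to\infty$ completes the proof. ∎

## IV. Discussion

Theorem 1 determines the worst-case cost of an unknown list size for each $k$, and for each $2/3\le\rho<1$ when $k$ is unrestricted. The comparison is with the true list $\rho$-privacy, so the result does not depend on whether the upper bound of [1] is tight.

We have not determined $\kappa_k(\rho)$ for each individual pair $(k,\rho)$. For $k\ge3$ and $1/k<\rho<2/3$, our results place it between $\max\{c_k,\bar\rho\}$ and the best bound of the form (15). Is the latter always attained?

Our converse uses list sizes close to $r$, for which the list privacies being compared are small. What is the best fraction when only list sizes $l\le r/2$ matter, and what is the smallest uniform *additive* loss? Finally, [2] also considers privacy for a predicate of the data. Does a guarantee independent of $k$ and $\rho$ survive when the querier lists values of such a predicate?

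## Appendix A: Proof of Lemma 3

(i) The sum of the $m$ smallest of nonnegative numbers $\zeta_x$, $x\in\mathcal X$, equals
$$\max_{t\ge0}\Big[mt-\sum_x(t-\zeta_x)^+\Big].$$
Applying this to each column of $J_W$,
$$\pi^{(r-m)}(W)=\max_{\tau\ge0}\Big[m|\tau|-\sum_x\big(|\tau\vee J_W(x,\cdot)|-P_X(x)\big)\Big].$$
For a $\rho$-QR $W$, the term for $x$ is at least $(h_x(\tau)-P_X(x))^+$.

For fixed $\tau$, equality can be attained in every row. If $h_x(\tau)\le P_X(x)$, choose a row of sum $P_X(x)$ that dominates $\tau\vee y^x$. Otherwise, choose a row of sum $P_X(x)$ between $y^x$ and $\tau\vee y^x$. Interchanging the maxima over $W$ and $\tau$ gives the formula.

The function $U_m$ is continuous and concave, and $U_m(\tau)\le1-(r-m)|\tau|$. Its maximizers therefore form a nonempty compact convex set, which has a unique point of least norm. Since $U_0\le0=U_0(0)$, we have $a^0=0$.

(ii) Adding the inequalities $U_m(a^m)\ge U_m(a^{m+1})$ and $U_{m+1}(a^{m+1})\ge U_{m+1}(a^m)$ gives $s_{m+1}\ge s_m$. Also,
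$$\pi^{(r-m+1)}(\rho)\ge U_{m-1}(a^m)=\pi^{(r-m)}(\rho)-s_m.$$

Write $a=a^m$ and $a'=a^{m+1}$, and suppose that $\sigma_j(a')<\sigma_j(a)$ for some $j$. Then $a_i'<a_i$ for some $i\ne j$. Since $|a|\le|a'|$, we have
$$a_j<a_j',\qquad\sigma_j(a)>\sigma_j(a'),\qquad a_i>a_i',\qquad\sigma_i(a)<\sigma_i(a').\tag{17}$$

The summand of $C(\tau)$ for $x\in f^{-1}(j)$ is
$$\max\{0,\ |\tau|-P_X(x),\ |\tau|-\tau_j-\bar\rho P_X(x)\}.$$
With $|\tau|$ held fixed, the total of these summands is a piecewise affine function of $\tau_j$ alone. Except at finitely many points, its slope is $-N_j(\tau)$, where
$$N_j(\tau)=\big|\{x\in f^{-1}(j):\ \rho P_X(x)>\tau_j,\ \ \bar\rho P_X(x)<\sigma_j(\tau)\}\big|.$$
The same holds with $i$ in place of $j$.

Let $d=e_j-e_i$. For all small $\eta\ge0$, the vectors $a+\eta d$ and $a'-\eta d$ are nonnegative and still satisfy (17). Hence
$$N_j(a+\eta d)\ge N_j(a'-\eta d),\qquad N_i(a+\eta d)\le N_i(a'-\eta d).$$
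Except at finitely many points, the derivative of $C(a+\eta d)+C(a'-\eta d)$ in $\eta$ is thus
$$N_i(a+\eta d)-N_j(a+\eta d)+N_j(a'-\eta d)-N_i(a'-\eta d)\le0.$$
So $U_m(a+\eta d)+U_{m+1}(a'-\eta d)\ge U_m(a)+U_{m+1}(a')$, and both perturbed vectors are maximizers.

By (17), $\langle a-a',d\rangle<0$. Therefore, for small $\eta>0$,
$$\|a+\eta d\|_2^2+\|a'-\eta d\|_2^2<\|a\|_2^2+\|a'\|_2^2.$$
This contradicts the choice of $a$ and $a'$ as maximizers of least norm.

(iii) Suppose that at least $m$ elements satisfy both conditions. Then $a_i^m>0$. Lowering $a_i^m$ by a small $\eta>0$ lowers each of their summands in $C$ by $\eta$, and raises no other summand. So $U_m$ does not decrease while the norm does, a contradiction. ∎

## Appendix B: Proof of Lemma 4

(i) Appending zeros, we may take $n=k$. Let $\xi_1\ge\cdots\ge\xi_k$ be the $\beta_j$ in decreasing order. The $i$th largest of $\beta_1,\ldots,\beta_p$ is at most $\xi_i$. Keeping in (5) only the two, or the three, smallest of these numbers gives
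$$t_p\le\xi_p+\xi_{p-1}\quad(p\ge2),\qquad2t_p\le\xi_p+\xi_{p-1}+\xi_{p-2}\quad(p\ge3).\tag{18}$$
This settles $k=2$. Let $k\ge3$. Convex combinations of the two bounds on $t_p$ give
$$t_p\le\alpha(\xi_p+\xi_{p-1})+(1-\alpha)\xi_{p-2},\qquad\tfrac12\le\alpha\le1,\ \ p\ge3.\tag{19}$$

We now choose the weights $\alpha$. For real $\gamma$, define
$$\alpha_3=\tfrac12,\qquad\alpha_4=2-2\gamma,\qquad\alpha_{p+2}=\alpha_{p+1}+\alpha_p-\gamma\quad(p\ge3).\tag{20}$$
We have $(\mu_3,\nu_3)=(2,3)$ and $(\mu_4,\nu_4)=(3,9/2)$, and
$$\mu_{p+2}=\mu_{p+1}+\mu_p+1,\qquad\nu_{p+2}=\nu_{p+1}+\nu_p+2.$$
By induction,
$$\alpha_{p+1}=1+\nu_p-(1+\gamma)\mu_p,\qquad p\ge3.\tag{21}$$
In particular, $\alpha_p$ is strictly decreasing in $\gamma$ for $p\ge4$.

Let $\gamma_\infty=(15-\sqrt5)/20$ and $\omega=(1-\sqrt5)/2$, so that $\omega^2=\omega+1$. For $\gamma=\gamma_\infty$, direct substitution gives $\alpha_4-\gamma=\omega(\alpha_3-\gamma)$. Hence, by (20),
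$$\alpha_p(\gamma_\infty)=\gamma_\infty-(\gamma_\infty-\tfrac12)\,\omega^{p-3}\in[\tfrac12,1),\qquad p\ge3.\tag{22}$$

Now fix $\gamma=1/c_k-1$. By (21), $\alpha_{k+1}=1$. Comparison with (22) shows that $\gamma<\gamma_\infty$, and hence that $\alpha_p\ge1/2$ for all $p\ge3$. Since $2\nu_k-3\mu_k=q_{k-2}-1\ge0$, we also have $\gamma\ge1/2$, and so $\alpha_4\le1$.

Suppose that $\alpha_p>1$ for some $p\le k$, and take the first such $p$; then $p\ge5$. Both $\alpha_p$ and $\alpha_{p-1}=\alpha_p-\alpha_{p-2}+\gamma$ exceed $\gamma$. By (20), the sequence increases from index $p$ onward, contradicting $\alpha_{k+1}=1$. Thus $\alpha_3,\ldots,\alpha_k\in[1/2,1]$.

Add the bound $t_2\le\xi_1+\xi_2$ to the bounds (19) with $\alpha=\alpha_p$, $3\le p\le k$. Using $\alpha_{k+1}=1$, the resulting coefficients are

- $3/2$ for $\xi_1$;
- $2+\alpha_3-\alpha_4=1/2+2\gamma$ for $\xi_2$;
- $\alpha_j+\alpha_{j+1}+1-\alpha_{j+2}=1+\gamma$ for $\xi_j$, $3\le j<k$;
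- $\alpha_k\le1+\gamma$ for $\xi_k$.

Therefore
$$\sum_{p=2}^kt_p\le(1+\gamma)\sum_{j=1}^k\xi_j-(\gamma-\tfrac12)(\xi_1-\xi_2)\le\frac1{c_k}\sum_{j=1}^k\beta_j.$$

(ii) Take $\beta_1=q_{k-2}$ and $\beta_j=q_{k-j}$ for $2\le j\le k$, together with
$$t_2=\beta_1+\beta_2,\qquad t_3=\tfrac12(\beta_1+\beta_2+\beta_3),\qquad t_p=\beta_{p-1}+\beta_p=\beta_{p-2}\quad(4\le p\le k).$$
For $p=2,3$, we have $t_p\ge\beta_1$, and (5) holds with equality. For $p\ge4$, only $j=p-1$ and $j=p$ contribute to (5), and equality holds again.

The identities $q_0+\cdots+q_{k-2}=q_k-1$ and $q_k=2q_{k-2}+q_{k-3}$ give
$$\sum_j\beta_j=q_{k-2}+q_k-1=\mu_k,\qquad\sum_pt_p=3q_{k-2}+\tfrac12q_{k-3}+q_k-2=\nu_k.$$
The ordering of the $\beta_j$ and the values $\beta_{k-1}=1$, $\beta_k=0$, $t_k=1$ are immediate. For $2\le p<k$ we have $\beta_{p-1}\le2\beta_p$, so $t_p\le3\beta_p$ by (18).

(iii) For $k\ge3$, we showed above that $\gamma=1/c_k-1$ satisfies $1/2\le\gamma<\gamma_\infty$. By (21) and (22),
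$$\mu_k(\gamma_\infty-\gamma)=1-\alpha_{k+1}(\gamma_\infty)\le\tfrac12,$$
so $\gamma\to\gamma_\infty$ as $k\to\infty$. It remains to note that $1/(1+\gamma_\infty)=(35+\sqrt5)/61$. ∎
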